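\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\DTD}{\mathrm{DTD}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\PI}{\mathrm{PI}}

\title{The worst-case cost of the detour-to-depot policy for the stochastic vehicle routing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the classical detour-to-depot (DTD) policy for the vehicle routing problem with stochastic demands, a vehicle leaves the depot full, follows a fixed route, and restocks only when it fails. This paper bounds the loss caused by this policy when travel costs are symmetric and metric. We show that any tour can be rearranged at random, without knowledge of the demands, so that its expected DTD cost is at most its length, plus the radial lower bound, plus a lower-order term. With an unlimited fleet and no expected capacity constraints, the DTD policy is therefore within a factor $2+o(1)$ of perfect information, even for correlated demands, as the optimal cost grows relative to the largest distance from the depot. Full re-optimization has no better worst-case ratio. For integer demands that do not exceed the capacity, such a route can be drawn in polynomial time, which lowers the approximation ratio from about 4 to 2 in this regime. We also prove that, under expected capacity constraints, the optimal DTD cost is at most $3/2$ times the optimal cost with preventive restocking, and at most $5/4$ times for Poisson demands. Both ratios are tight for a fixed fleet. Without these constraints and with an unlimited fleet, the worst-case ratio lies between $4/3$ and $5/3$.
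\end{abstract}

\section{Introduction}

In the vehicle routing problem with stochastic demands (VRPSD), routes are planned before the demands are known, and a recourse policy specifies how a vehicle reacts to what it observes. The detour-to-depot (DTD) policy makes a round trip to the depot when a demand cannot be met. The optimal restocking (OR) policy also allows preventive returns, and re-optimization allows the order of the visits to change. The richer policies are harder to optimize and to operate, so it matters how much they can save. When introducing the disaggregated integer L-shaped method, \citet{parada} reviewed the available comparisons, in which the average savings are below 2\%. They pointed out that this evidence rests on few small instances and leaves the question open.

This paper studies the question in the worst case. The difficulty is that the DTD policy has no control over where its failures occur. They are determined by the cumulative demand modulo the capacity, and may fall repeatedly on the most distant customers. The best approximation algorithms for the VRPSD avoid this difficulty by sending the vehicle out with a random or optimized partial load, which the DTD policy does not allow. We show that the order of the customers can supply the required randomness. The starting point is the observation of \citet{parada} that a monotonic recourse is smallest when customers are served from the farthest to the nearest. It suggests disaggregating the recourse by distance to the depot, and our upper bounds are built on this decomposition.

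We make three contributions, all for symmetric metric costs. First, we give a random rearrangement of any tour whose expected DTD cost, for every demand vector, matches that of a random initial load up to a lower-order term (Proposition~\ref{prop:main}). With an unlimited fleet and no expected capacity constraints (ECCs), this yields an asymptotic ratio of 2 to perfect information, which is attained in polynomial time for integer demands bounded by the capacity. Second, we show that this ratio is best possible, even for full re-optimization. Third, we determine the exact worst-case ratio between the DTD and OR policies in the model of \citet{parada}, which has ECCs and may fix the fleet size. It is $3/2$ in general and $5/4$ for Poisson demands. The known factor of 2 can be approached only if the fleet is restricted and the ECCs are dropped. Table~\ref{tab} lists the results. Two of its entries are not exact.

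\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
DTD compared with & Setting & Worst-case ratio & Propositions\\ \hline
Perfect information & no ECCs, unlimited fleet & 2 (asymptotic) & \ref{prop:two}, \ref{prop:lower}\\
Re-optimization & no ECCs, unlimited fleet & 2 (asymptotic) & \ref{prop:two}, \ref{prop:lower}\\
OR & ECCs, fixed fleet & $3/2$ & \ref{prop:ecc}, \ref{prop:tight}\\
OR & ECCs, fixed fleet, Poisson & $5/4$ & \ref{prop:mono}, \ref{prop:tight}\\
Any route-based policy & ECCs, fixed fleet, Poisson & in $[5/4,\,1.336]$ & \ref{prop:any}, \ref{prop:tight}\\
OR & no ECCs, unlimited fleet & in $[4/3,\,5/3]$ & \ref{prop:free}, \ref{prop:tight}\\ \hline
\end{tabular}
\caption{Ratios of optimal values. The upper bounds under ECCs also hold for an unlimited fleet.}
\label{tab}
\end{table}

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} defines the policies. Section~\ref{sec:blocks} develops the decomposition. Sections~\ref{sec:pi} and~\ref{sec:or} compare the DTD policy with perfect information and with optimal restocking. Section~\ref{sec:end} concludes.

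\section{Related literature}\label{sec:lit}

The DTD policy and the re-optimization model go back to \citet{dror}, and the OR policy to \citet{yee}. Comparisons between them have mostly been numerical. \citet{florio20} find almost no benefit from the OR policy under ECCs with an unlimited fleet. \citet{florio22} describe the benefit of reordering customers as a long-standing open question. They define policies that move each customer by at most $k$ positions, and measure their savings for $k=1$. \citet{hoogendoorn} study the effect of the ECCs and of a fixed fleet size, and we use their four variants of the model.

For a given route, \citet{bertazzi} show that the DTD policy costs at most twice as much as the OR policy. We compare optimal solutions, so that each policy chooses its own routes. \citet{legault} prove that both policies have the same asymptotic cost per customer on random Euclidean instances with independent and identically distributed (i.i.d.) customers. In that regime, the length of a tour is negligible compared with the radial cost. This is not assumed here.

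The first approximation guarantees are due to \citet{bertsimas}. Given an $\alpha$-approximate traveling salesman tour, his cyclic heuristic has ratio $1+\alpha+o(1)$ under the DTD policy when the demands are i.i.d. For non-identical demands, \citet{gupta} obtain $1+2\alpha$, which is about 4. They also obtain $1+\alpha$ with a uniformly random initial load. \citet{zhao} reduce the latter ratio to 2 with a tour built by matroid parity, and we use their tour in Proposition~\ref{prop:two}. They further prove that no policy with a fixed customer order has a ratio below 2 against adaptive policies that may defer service. Proposition~\ref{prop:lower} complements that lower bound. It also covers bounded reordering, and its benchmark is the usual re-optimization model, without deferral.

Finally, \citet{parada} introduce a monotonicity condition on the demands and verify it for several distributions. \citet{legault} correct the argument that links this condition to the validity of the disaggregated cuts. We use only the condition itself and its verification for Poisson demands.

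\section{Mathematical formulation}\label{sec:model}

This section fixes the notation and defines the values to be compared.

Let $N=\{1,\dots,n\}$ be the set of customers and let $0$ be the depot. The costs $c_{ij}\ge0$ are symmetric and satisfy the triangle inequality. We write $d_i=c_{0i}$ and $\bar d=\max_i d_i>0$. The demands $\xi_i\ge0$ have finite means $\mu_i$ and are observed on arrival. They are independent unless stated otherwise. For $S\subseteq N$, let $\xi(S)=\sum_{i\in S}\xi_i$ and $\mu(S)=\sum_{i\in S}\mu_i$. The capacity $Q$ is a positive integer. A path $p$ is a sequence of distinct customers, $N(p)$ is its customer set, and $L(p)$ is the length of the route $(0,p,0)$.

A vehicle leaves the depot full. If a demand exceeds its load, it delivers that load and makes round trips to the depot until the customer is served. Each such round trip is called a failure. An exact stock-out causes no trip. Under the DTD policy, a route that serves $S$ in any order has
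\begin{equation}\label{eq:phi}
\varphi(S)=\max\{\lceil \xi(S)/Q\rceil-1,0\}=\sum_{l\ge1}\mathbf 1\{\xi(S)>lQ\}
\end{equation}
failures. We put $F(S)=\E\varphi(S)$, so that $F(S)\le\mu(S)/Q$. The OR policy may also travel through the depot between two customers, and does so optimally. The expected total costs of a path, in its given orientation, are denoted by $C_{\DTD}(p)$ and $C_{\OR}(p)$.

A solution partitions $N$ into oriented paths. The ECCs, when imposed, require $\mu(N(p))\le Q$ for each path. The fleet is fixed if the number of paths is prescribed, and unlimited if this number is free. The optimal values under the two policies are $z_{\DTD}$ and $z_{\OR}$. We write $z_k$ for the optimal value when, in addition to restocking preventively, a vehicle may serve in $s$-th place any unserved customer of its route whose planned position is at most $s+k$. This includes the policies of \citet{florio22}, and $z_0=z_{\OR}$.

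In the re-optimization model, a single vehicle chooses after each service both the next customer and whether to travel through the depot. Failures are handled as above. The optimal value is $z_{\RE}$. Lastly, let $\pi(S,\xi)$ be the least total length of trips from the depot that visit all of $S$ and deliver the known demands $\xi$, with split deliveries allowed and at most $Q$ units per trip. The perfect information value is $z_{\PI}=\E\pi(N,\xi)$. In every variant,
\[
z_{\PI}\le z_{\RE}\le z_k\le z_{\OR}\le z_{\DTD}.
\]
The value $\pi(N,\xi)$ is at least the length of a shortest tour. It is also at least the radial bound $R(\xi)=\frac2Q\sum_i d_i\xi_i$ of \citet{haimovich}, since a trip that delivers to $i$ has length at least $2d_i$.

\section{Disaggregation of the recourse by distance}\label{sec:blocks}

This section expresses both the length and the recourse of a route as integrals over the distance to the depot.

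Consider a path and label its customers so that $p=(1,\dots,t)$. For $1\le j<t$, edge $j$ joins customers $j$ and $j+1$, and its level is
\[
v_j=\tfrac12(d_j+d_{j+1}-c_{j,j+1}).
\]
We set $v_0=0$. By the triangle inequality, $0\le v_j\le\min\{d_j,d_{j+1}\}$. Cutting edge $j$ produces two routes and adds $2v_j$ to the length. Concatenating routes never adds length.

\begin{definition}
A restock is a failure at a customer $j$, which has level $d_j$, or a preventive return on an edge $j$, which has level $v_j$. For an interval $I$ of consecutive customers, $\rho(I)$ is the number of restocks inside $I$, that is, at its customers or on the edges between them.
\end{definition}

\begin{definition}
For $h\ge0$, an $h$-block is a maximal interval whose customers satisfy $d_j>h$ and whose internal edges satisfy $v_j>h$. The set of $h$-blocks is $\mathcal B_h$, and $n_h=|\mathcal B_h|$. A block is an $h$-block for some $h$. Its weight $w(B)>0$ is the measure of $\{h:B\in\mathcal B_h\}$.
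\end{definition}

\begin{proposition}\label{prop:blocks}
The following statements hold for every path $p$ and every demand vector.
\begin{enumerate}
\item[(i)] Any two blocks are nested or disjoint. Moreover,
\[
\int_0^\infty n_h\,dh=\sum_B w(B)=\frac{L(p)}2,\qquad \sum_{B\ni j}w(B)=d_j.
\]
\item[(ii)] Under any restocking policy that follows $p$, the recourse cost is $2\int_0^\infty\sum_{B\in\mathcal B_h}\rho(B)\,dh$, and every interval satisfies
\begin{equation}\label{eq:pack}
\varphi(I)\le\rho(I).
\end{equation}
\item[(iii)] Under the DTD policy, if a total demand $y$ precedes an interval $I$, the number of failures in $I$ is at most
\begin{equation}\label{eq:phase}
\lceil (y+\xi(I))/Q\rceil-\lceil y/Q\rceil\le\lceil\xi(I)/Q\rceil\le\varphi(I)+1.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
If $h<h'$, each $h'$-block lies in an $h$-block. We have $n_h=|\{j:d_j>h\}|-|\{j:v_j>h\}|$, whose integral is $\sum_jd_j-\sum_jv_j=L(p)/2$. Customer $j$ lies in an $h$-block exactly when $h<d_j$. This proves (i).

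A restock costs twice its level, and its level exceeds $h$ exactly when it is inside an $h$-block. At most $(\rho(I)+1)Q$ units can be delivered to $I$. This proves (ii).

By \eqref{eq:phi}, the first expression in \eqref{eq:phase} is the number of failures in $I$ if $y>0$, and is an upper bound if $y=0$. The other two inequalities are immediate.
\end{proof}

\section{Comparison with perfect information}\label{sec:pi}

This section contains the main result. Section~\ref{sec:route} constructs the random route, Section~\ref{sec:ratio} derives the factor 2, and Section~\ref{sec:lower} shows that this factor cannot be reduced.

\subsection{A distribution-free route}\label{sec:route}

Suppose that the demand $y$ in \eqref{eq:phase} were uniform modulo $Q$. Each block $B$ would then have at most $\xi(B)/Q$ failures on average, and the recourse would be at most $R(\xi)$. Reordering customers cannot make $y$ uniform in general. However, it is enough for the law of $y$ to be almost unchanged by the addition of $\xi(B)$, or of an amount that is slightly larger modulo $Q$. We obtain this property by moving a few random blocks to the two ends of the route.

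\begin{definition}\label{def:route}
Let $p$ be a path through all the customers. Put $W=L(p)/2\ge\bar d$, $\eta=(\bar d/W)^{1/4}$ and $\lambda=\eta/(9\bar d)$. For each block $B$, draw two Poisson variables $K_B^+$ and $K_B^-$ with mean $\lambda w(B)$, all independent. A customer is early if it lies in a block with $K_B^+>0$. It is late if it is not early and lies in a block with $K_B^->0$. Otherwise, it is regular. The path $\tilde p$ visits the early, the regular, and then the late customers, each group in the order of $p$.
\end{definition}

\begin{proposition}\label{prop:main}
For every fixed demand vector $\xi\ge0$, the expected cost of $\tilde p$ under the DTD policy is at most
\[
L(p)+R(\xi)+11\,L(p)^{3/4}\,\bar d^{\,1/4}.
\]
\end{proposition}

The proof compares each block with blocks of slightly larger fractional demand, as in the linear grouping of \citet{fernandez}. It also uses the Poisson identity that underlies the method of \citet{chen}.

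\begin{proof}
Measure the demands in units of $Q$. Throughout, blocks are those of $p$, and $K$ is the vector of all the Poisson variables. A block is marked if $K_B^++K_B^->0$, and touched if it meets a marked block.

\emph{Length.} Cut $p$ at both ends of each marked block. Each cut adds at most $2\bar d$, and $\tilde p$ is a concatenation of the pieces. The expected number of marked blocks is at most $2\lambda W$, so
\begin{equation}\label{eq:len}
\E L(\tilde p)\le L(p)+8\lambda\bar dW.
\end{equation}

\emph{Failures in a block.} Sort the blocks by the fractional part of $\xi(B)$, and lay them in this order on $[0,W)$, each on an interval of length $w(B)$. Let $B(s)$ be the block that covers $s$, and let $u(s)$ be the fractional part of its demand. The function $u$ is non-decreasing. Let $X_B$ be the number of failures of $\tilde p$ at the customers of $B$. By Proposition~\ref{prop:blocks}(i), the recourse cost of $\tilde p$ is $2\int_0^WX_{B(s)}\,ds$, while $R(\xi)=2\int_0^W\xi(B(s))\,ds$.

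The blocks that contain a given block have total weight at most $\bar d$. Since intersecting blocks are nested, the symmetric set
\[
\Omega=\{(s,s'):B(s)\cap B(s')\ne\emptyset\}
\]
has area at most $2\bar dW$. A union bound then gives
\begin{equation}\label{eq:touch}
\int_0^W\P(B(s)\text{ is touched})\,ds\le4\lambda\bar dW.
\end{equation}

Let $Y_B(K)$ be the total demand of the customers that precede $B$ in $p$ and are not late, plus that of the customers that follow $B$ in $p$ and are early. If $B$ is not touched, it is an interval of $\tilde p$ preceded by the demand $Y_B(K)$. In all cases, $B$ is a union of at most three intervals of $\tilde p$. Put $\Delta(y,u)=\lceil y+u\rceil-\lceil y\rceil$, which lies in $\{0,1\}$ for $u\in[0,1)$. By \eqref{eq:phase}, for $B=B(s)$,
\begin{equation}\label{eq:X}
X_B\le\lfloor\xi(B)\rfloor+\Delta(Y_B(K),u(s))+3\cdot\mathbf 1\{B\text{ is touched}\}.
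\end{equation}

\emph{Adding one mark.} Let $a=\eta W$. Fix $s<W-a$ and $B=B(s)$. Draw $s'$ uniformly from $(s,s+a)$, independently of $K$, and let $B'=B(s')$. We define two vectors $K^1$ and $K^2$ as follows.
\begin{itemize}
\item If $B'$ lies after $B$ in $p$, then $K^1=K$, and $K^2$ is $K$ with $K_{B'}^+$ increased by one.
\item If $B'$ lies before $B$ in $p$, then $K^1$ is $K$ with $K_{B'}^-$ increased by one, and $K^2=K$.
\item If $B'$ meets $B$, then $K^1=K^2=K$.
\end{itemize}
Let $\beta(s)$ be the probability that $B'$ meets $B$ or is touched under $K$. Outside this event, all the customers of $B'$ are regular under $K$, and therefore
\begin{equation}\label{eq:shift}
Y_B(K^2)=Y_B(K^1)+\xi(B').
\end{equation}

Both vectors have nearly the law of $K$. Indeed, a Poisson variable $M$ with mean $\theta$ satisfies $\E g(M+1)=\E[g(M)M/\theta]$. Let $q_A=\P(B'=A)\le w(A)/a$. For any function $g$ with values in $[0,1]$, we get $\E g(K^2)=\E[g(K)Z]$, where
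\[
Z=1+\sum_{A\text{ after }B}q_A\left(\frac{K_A^+}{\lambda w(A)}-1\right),\qquad
\E Z=1,\qquad \operatorname{Var}Z\le\sum_A\frac{q_A^2}{\lambda w(A)}\le\frac1{\lambda a}.
\]
The same holds for $K^1$, with the blocks before $B$ and the variables $K_A^-$. By the Cauchy--Schwarz inequality, for $i=1,2$,
\begin{equation}\label{eq:tv}
|\E g(K^i)-\E g(K)|=\left|\E\left[(g(K)-\tfrac12)(Z-1)\right]\right|\le\varepsilon:=\frac1{2\sqrt{\lambda a}}=\frac{3\eta}2.
\end{equation}

The function $\psi(y)=\lceil y\rceil-y$ has period 1 and values in $[0,1)$, and $\Delta(y,u)=u+\psi(y+u)-\psi(y)$. Hence
\begin{align*}
\E\Delta(Y_B(K),u(s))
&\le\E\Delta(Y_B(K^1),u(s))+\varepsilon\\
&\le\E\Delta(Y_B(K^1),u(s'))+\varepsilon\\
&=\E u(s')+\E\psi\big(Y_B(K^1)+\xi(B')\big)-\E\psi(Y_B(K^1))+\varepsilon\\
&\le u(s+a)+\E\psi(Y_B(K^2))-\E\psi(Y_B(K^1))+\beta(s)+\varepsilon\\
&\le u(s+a)+\beta(s)+3\varepsilon.
\end{align*}
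The first and last lines use \eqref{eq:tv}, the second uses $u(s)\le u(s')$, and the fourth uses \eqref{eq:shift}.

\emph{Summation.} The part of $\Omega$ with $s<s'$ has area at most $\bar dW$. With \eqref{eq:touch}, this gives
\[
\int_0^{W-a}\beta(s)\,ds\le\frac{\bar dW}a+4\lambda\bar dW.
\]
We also have $\int_0^{W-a}u(s+a)\,ds\le\int_0^Wu(s)\,ds$. For $s\ge W-a$, we use $\Delta\le1$. Integrating \eqref{eq:X} yields
\[
\E\int_0^WX_{B(s)}\,ds\le\frac{R(\xi)}2+a+3\varepsilon W+\frac{\bar dW}a+16\lambda\bar dW.
\]
Doubling and adding \eqref{eq:len}, the expected cost exceeds $L(p)+R(\xi)$ by at most
\[
2a+6\varepsilon W+\frac{2\bar dW}a+40\lambda\bar dW
=\Big(2+9+2\eta^2+\frac{40}9\Big)\eta W\le10.5\,L(p)^{3/4}\,\bar d^{\,1/4}.\qedhere
\]
\end{proof}

\subsection{The approximation ratio}\label{sec:ratio}

We now choose the initial path. \citet[Lemma 7]{zhao} compute in $O(n^7)$ time, from the distances alone, a path $p$ through all the customers such that
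\begin{equation}\label{eq:zx}
L(p)+R(\xi)\le2\pi(N,\xi)\qquad\text{for every }\xi\in\{0,\dots,Q\}^N.
\end{equation}

\begin{proposition}\label{prop:two}
Suppose that the fleet is unlimited or consists of one vehicle, and that there are no ECCs. For any joint distribution of the demands,
\[
z_{\DTD}\le\Big(2+11(\bar d/z_{\PI})^{1/4}\Big)z_{\PI}.
\]
If the demands take values in $\{0,\dots,Q\}$, a randomized polynomial-time algorithm that reads only the distances returns a route whose expected DTD cost is at most $\big(2+19(\bar d/z_{\PI})^{1/4}\big)z_{\PI}$.
\end{proposition}

\begin{proof}
Apply Proposition~\ref{prop:main} to a shortest tour and take the expectation over $\xi$. Both $L(p)$ and $\E R(\xi)$ are at most $z_{\PI}$, and some outcome of $\tilde p$ costs no more than the average. This proves the first statement.

For the second, use the path of \eqref{eq:zx}, which satisfies $L(p)\le2z_{\PI}$, and note that $11\cdot2^{3/4}<19$. There are fewer than $2n$ blocks, and only the events $K_B^\pm>0$ must be sampled. The costs of any two single routes differ by $O(n\bar d)$. It therefore suffices to compute the probabilities to accuracy $O(n^{-2})$, and the error is absorbed by the margin between $10.5$ and $11$.
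\end{proof}

Since $z_{\PI}\le z_{\DTD}$, the algorithm is a $(2+o(1))$-approximation for the DTD problem as $z_{\DTD}/\bar d\to\infty$.

\subsection{Tightness}\label{sec:lower}

The lower bounds use demands that are easy to pack adaptively and wasteful in every fixed set.

\begin{definition}
Let $G$ be a positive integer and let $q\in(0,1)$. Customers $1,\dots,\nu$ have dyadic demands if, with $\delta_j=2^jG$ and $Q=4\delta_\nu$, the demand $\xi_j$ takes the large value $Q-\delta_j$ with probability $q$ and the small value $\delta_j$ otherwise.
\end{definition}

\begin{proposition}\label{prop:dyadic}
Let $S$ be a non-empty set of customers with dyadic demands, and let $j$ be its largest index. Then $\varphi(S)$ is the number of large demands in $S\setminus\{j\}$. If this number is zero, then $\xi(S)\le Q-G$.
\end{proposition}

\begin{proof}
If $S$ has $b$ large demands, then $\xi(S)=bQ+\sigma$, where $\sigma$ is a signed sum of the $\delta_i$, $i\in S$. Since $\delta_j>G+\sum_{i<j}\delta_i$, we have $G<|\sigma|<Q/2$, and $\sigma$ is negative exactly when $\xi_j$ is large. Both claims follow.
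\end{proof}

\begin{proposition}\label{prop:lower}
For all integers $k\ge0$ and $m\ge\max\{k,4\}$, there are two instances in the Euclidean plane with $\bar d\le2$, $z_{\PI}\ge2m$, and independent demands that each take at most two values in $\{1,\dots,Q\}$, with the following properties for an unlimited fleet without ECCs.
\begin{enumerate}
\item[(i)] In the first, $z_k\ge4m-11$ and $z_{\RE}\le2m+O(\sqrt m)$.
\item[(ii)] In the second, $z_{\RE}\ge4m-1$ and $z_{\PI}\le2m+O(\sqrt m)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The depot is the origin. There are $G=2m^3$ grid customers with demand 1, at the points $(i/m^2,j/m^2)$ with $1\le i\le m^2$ and $1\le j\le2m$. There are also $m^4$ far customers, all at $(1,0)$. Let $q=1/m^3$. Arriving at a grid customer costs at least $1/m^2$, so these arrivals cost at least $2m$ in total. A trip that goes to $(1,0)$ along one row of the grid and returns along another has length at most $2+8/m$.

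(i) Give the far customers dyadic demands. The number $b$ of large demands has mean $m$ and variance at most $m$. Consider the following adaptive policy. On each trip, it serves far customers by increasing index until it has served a large demand or none remain. Each of its first $m$ trips also serves two rows. By Proposition~\ref{prop:dyadic}, it never fails. Its expected cost is at most
\begin{equation}\label{eq:adapt}
(2+8/m)\,\E\max\{m,b+1\}\le(2+8/m)(m+1+\sqrt m).
\end{equation}

Now consider a solution for $z_k$. Concatenate its routes and execute them one after the other. The $s$-th customer served still has planned position at most $s+k$. Divide the planned sequence into $2m^2$ consecutive parts with $m$ grid customers each. Let $s_i$ be the last position of part $i$, with $s_0=0$. Phase $i$ consists of services $s_{i-1}+1,\dots,s_i$ and the travel that leads to them.

Let $U_i$ be the set of customers that are unserved when phase $i$ begins and have planned position at most $s_i+k$. The phase serves only customers of $U_i$, and serves all but at most $k$ of them. At most $k$ members of $U_i$ precede part $i$, and at most $k$ follow it. The phase thus serves $g_i\le m+2k\le3m$ grid customers.

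Let $S_i$ be the set of far customers that it serves. The largest index in $S_i$, if any, belongs to one of the $k+1$ far customers of largest index in $U_i$. The set $U_i$ is determined before the phase, when its demands are still unobserved. The probability that one of these $k+1$ demands is large is therefore at most $(k+1)q\le2/m^2$. Proposition~\ref{prop:dyadic} gives
\[
\sum_i\E\varphi(S_i)\ge m-2m^2\cdot\frac2{m^2}=m-4.
\]
During phase $i$, the vehicle travels from $(1,0)$ to the depot and back at least $\varphi(S_i)$ times. Since $\varphi(S_i)$ is an integer and $g_i/m^2\le3/m$, the phase costs at least
\[
\max\{g_i/m^2,\,2\varphi(S_i)\}\ge g_i/m^2+(2-3/m)\varphi(S_i).
\]
Summing over the phases, $z_k\ge2m+(2-3/m)(m-4)\ge4m-11$.

(ii) Let $Q=G+m^4$, and let each far demand be $Q$ with probability $q$ and 1 otherwise. If $b$ demands equal $Q$, the total demand is at most $(b+1)Q$. With split deliveries, $\max\{m,b+1\}$ trips of the above form suffice, so \eqref{eq:adapt} bounds $z_{\PI}$.

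For a re-optimization policy, let $T\ge2m$ be the distance traveled outside failures. Let $A\le T/2$ be the number of far customers that are first reached directly from the depot. Every other far customer is reached with a load below $Q$, and causes a failure if its demand is $Q$. The way a customer is reached is independent of its demand. The expected cost is thus at least
\[
\E T+2q(m^4-\E A)\ge(1-q)\E T+2m\ge4m-1.\qedhere
\]
\end{proof}

By Propositions~\ref{prop:two} and~\ref{prop:lower}, the DTD policy, the OR policy, bounded reordering and full re-optimization all have asymptotic worst-case ratio exactly 2 to perfect information. The first three also have asymptotic ratio exactly 2 to full re-optimization.

\section{Comparison with optimal restocking}\label{sec:or}

This section bounds $z_{\DTD}/z_{\OR}$ for instances of any size. We treat in turn the ECCs, monotonic demands and the unlimited fleet, and then give the examples for the lower bounds.

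\subsection{Expected capacity constraints}

Under the ECCs, a route has at most one failure in expectation. The recourse can thus be charged to the length at every level with two or more blocks. The other levels are handled by changing the starting point of the route.

\begin{proposition}\label{prop:ecc}
If $\mu(N(p))\le Q$, some cyclic shift $p'$ of $p$ or of its reverse satisfies $C_{\DTD}(p')\le\frac32C_{\OR}(p)$. Consequently, $z_{\DTD}\le\frac32z_{\OR}$ under the ECCs, for a fixed or unlimited fleet.
\end{proposition}

\begin{proof}
Let $p=(1,\dots,t)$, let $W=L(p)/2$, and let $f$ be a customer of $p$ farthest from the depot. Consider the restocks of the OR policy whose level exceeds $h$. Let $H^-(h)$ be the expected number of those that lie strictly before $f$, and let $H^+(h)$ be the expected number of the others. With $V^\pm=\int_0^\infty H^\pm(h)\,dh$, we have
\[
\tfrac12C_{\OR}(p)=W+V^-+V^+.
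\]
We only use the locations of the restocks and inequality \eqref{eq:pack}, which does not depend on the orientation. After reversing the labels if necessary, we may therefore assume that $V^-\le V^+$.

Let $D$ be the measure of $\{h:n_h=1\}$. Since $n_h\ge1$ exactly when $h<d_f$, we have $W\ge2d_f-D$. For $s\in[0,D/2]$, let $k$ be the largest index in $\{0,\dots,f-1\}$ with $v_k\le s$, and put
\[
p_s=(k+1,\dots,t,1,\dots,k).
\]
Then $L(p_s)\le L(p)+2s$.

Consider a level $h>s$ with $n_h=1$. The unique $h$-block contains $f$ and starts after $k$. Let $b$ be its last customer. The number of DTD failures of $p_s$ with level above $h$ is at most
\[
\varphi(\{k+1,\dots,b\})\le\rho(\{k+1,\dots,b\}).
\]
The restocks counted on the right that lie before $f$ have level above $s$, because $d_j\ge v_j>s$ for $k<j<f$. The others are inside the $h$-block. The expectation is thus at most $H^-(s)+H^+(h)$.

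These levels have measure between $D-s$ and $D$. At the other levels below $d_f$, we bound the expected number of failures by $F(N(p))\le1$. This gives
\[
\tfrac12C_{\DTD}(p_s)\le W+s+(d_f-D+s)+DH^-(s)+V^+.
\]
Take $s$ uniform on $[0,D/2]$, or $s=0$ if $D=0$. Then $\E[2s]=D/2$ and $\E[DH^-(s)]\le2V^-$, so
\[
\tfrac12\E C_{\DTD}(p_s)\le W+\big(d_f-\tfrac D2\big)+2V^-+V^+\le\tfrac32(W+V^-+V^+).
\]
Applying this to each route of an optimal OR solution preserves the customer sets and the number of routes.
\end{proof}

\subsection{Monotonic demands}

A set $S$ satisfies the monotonicity condition of \citet[Definition 3]{parada} if
\[
\P\big(\xi(T)+\xi_a\le lQ<\xi(T)+\xi_a+\xi_b\big)\ge\P\big(\xi(T)\le lQ<\xi(T)+\xi_b\big)
\]
for all distinct $a,b\in S$, all $T\subseteq S\setminus\{a,b\}$ and all integers $l\ge1$. Their Proposition 4 shows that this holds for independent Poisson demands with $\mu(S)\le Q$. By \eqref{eq:phi}, summing over $l$ shows that $F$ is supermodular on the subsets of $S$.

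Suppose that a path through $S$ consists of three consecutive intervals $A$, $B$ and $A'$. The expected number of DTD failures in $B$, averaged over the two orientations, is then
\begin{equation}\label{eq:super}
\tfrac12\big[F(A\cup B)-F(A)+F(A'\cup B)-F(A')\big]\le\tfrac12\big[F(S)+F(B)\big].
\end{equation}
With this inequality, it is enough to choose the orientation of each route.

\begin{proposition}\label{prop:mono}
If $S=N(p)$ satisfies the monotonicity condition, one orientation of $p$ has DTD cost at most $C_{\OR}(p)+\frac12F(S)L(p)$. For independent Poisson demands with $\mu(S)\le Q$, we have $F(S)<\frac12$. Consequently, $z_{\DTD}\le\frac54z_{\OR}$ for such demands under the ECCs, for a fixed or unlimited fleet.
\end{proposition}

\begin{proof}
Choose the orientation uniformly at random, and let $\rho$ count the restocks of the OR policy on $p$. The expected number of DTD failures with level above $h$ is at most
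\[
\tfrac12F(S)\,n_h+\sum_{B\in\mathcal B_h}\E\rho(B).
\]
This follows from \eqref{eq:super} and \eqref{eq:pack} if $n_h=1$, and from the bound $F(S)$ on all failures if $n_h\ge2$. Integration proves the first statement.

For the second, it suffices to treat a Poisson variable $X$ with mean $Q$. If $Q=1$, then $\sum_{l\ge1}\P(X>l)=1/e$. Let $Q\ge2$. Ramanujan's inequality, proved by \citet{watson}, states that $\P(X<Q)+\theta\,\P(X=Q)=\frac12$ for some $\theta\in[\frac13,\frac12]$. Hence $\P(X>Q)\le\frac12-\frac12\P(X=Q)$. Moreover,
\[
\frac{\P(X=2Q+1)}{\P(X=Q)}\le\frac{Q^3}{(2Q-1)(2Q)(2Q+1)}\le\frac2{15},
\]
and each later probability is at most half of the previous one. Therefore
\[
\sum_{l\ge2}\P(X>lQ)=\sum_{i\ge1}\Big\lceil\frac iQ\Big\rceil\P(X=2Q+i)
\le\frac2{15}\P(X=Q)\sum_{i\ge1}\Big\lceil\frac i2\Big\rceil2^{1-i}=\frac{16}{45}\P(X=Q).
\]
Adding the two bounds gives $F(S)<\frac12$. The last statement follows from $L(p)\le C_{\OR}(p)$.
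\end{proof}

A slightly larger constant covers every route-based policy, meaning any policy under which each vehicle serves the customers assigned to it in advance. Such a policy may reorder its customers, split deliveries, or even know the demands. Its expected cost on a set $S$ is at least $\E\pi(S,\xi)$.

\begin{proposition}\label{prop:any}
For independent Poisson demands with $\mu(S)\le Q$, some path $p$ through $S$ satisfies
\[
C_{\DTD}(p)\le\big(\tfrac{11}4-\sqrt2\big)\,\E\pi(S,\xi).
\]
Under the ECCs, $z_{\DTD}$ is thus at most $1.336$ times the optimal value under any route-based policy with the same fleet constraint.
\end{proposition}

\begin{proof}
Draw an independent copy $\xi'$ of the demands, and write an optimal solution for $\pi(S,\xi')$ as one sequence of nodes, including its visits to the depot. Let $k_h$ be the number of $h$-blocks of this sequence. As in Proposition~\ref{prop:blocks}, $2\int k_h\,dh=\pi(S,\xi')$. Let $p$ list the customers in the order of their first visits, and orient it at random. Then $L(p)\le\pi(S,\xi')$.

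Fix $h$ such that $S_h=\{i\in S:d_i>h\}$ is non-empty, and put $y=\E k_h-1$. We have $k_h\ge1$, and each block delivers at most $Q$ units. Hence $y\ge\P(k_h\ge2)$ and $y\ge F(S_h)$. If $k_h=1$, then $S_h$ is an interval of $p$. By \eqref{eq:super}, the expected number of DTD failures with level above $h$ is at most
\[
e_h=F(S)-\tfrac12\P(k_h=1)\big(F(S)-F(S_h)\big).
\]
Recall that $F(S)<\frac12$. If $y>F(S)$, then $e_h\le F(S)\le(1+y)/3$. Otherwise,
\[
e_h\le F(S)-\tfrac12(1-y)(F(S)-y)=\tfrac12\big[F(S)(1+y)+y(1-y)\big]\le\big(\tfrac74-\sqrt2\big)(1+y),
\]
because $(3-2\sqrt2)(1+y)-y(1-y)=(y-\sqrt2+1)^2\ge0$. As $\frac13<\frac74-\sqrt2$, we have $e_h\le(\frac74-\sqrt2)\E k_h$ in both cases. Integration bounds the average of $C_{\DTD}(p)$ by the claimed value.
\end{proof}

\subsection{Unlimited fleet}

When routes can be added, a simulated run of the OR policy indicates where to cut. Building a first-stage solution from a sample is a standard idea \citep{boosted}.

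\begin{proposition}\label{prop:free}
With an unlimited fleet and no ECCs, $z_{\DTD}\le\frac53z_{\OR}$. If all the customers are at the same distance from the depot, then $z_{\DTD}\le\frac43z_{\OR}$.
\end{proposition}

\begin{proof}
Consider a path $p=(1,\dots,t)$ and the restocks of the OR policy. A restock at customer $j$ or on edge $j$ is said to have index $j$. Cut some edges of $p$, and serve each piece by the DTD policy.

Fix the demands and a level $h$. The gap of an $h$-block consists of the customers and edges between it and the previous $h$-block, or the start of $p$. An $h$-block with first customer $a$ is bad if its gap contains a restock of some index $j$ such that none of the edges $j,\dots,a-1$ is cut. We claim that the number of DTD failures with level above $h$ is at most
\begin{equation}\label{eq:bad}
\sum_{B\in\mathcal B_h}\rho(B)+|\{B\in\mathcal B_h:B\text{ is bad}\}|.
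\end{equation}
To see this, delete from the pieces every customer and edge that carries a restock of level at most $h$. Let $J$ be a remaining interval that contains a customer with $d_j>h$. All the restocks inside $J$ have level above $h$. By \eqref{eq:pack} and \eqref{eq:phase}, the DTD policy fails at most $\rho(J)$ times in $J$ if $J$ starts its piece, and at most $\rho(J)+1$ times otherwise. In the second case, $J$ directly follows a deleted customer or edge of the same piece. The first customer of $J$ with $d_j>h$ then starts a bad block. Different intervals give different blocks, which proves the claim.

Without cuts, \eqref{eq:bad} gives the known bound $C_{\OR}(p)+L(p)$. Alternatively, run the OR policy on an independent copy of the demands, and cut edge $j<t$ whenever this run has a restock of index $j$. Since $v_j\le d_j$, the expected added length is at most $C_{\OR}(p)-L(p)$. A block can now be bad only if the largest index of a restock in its gap is strictly greater in the real run than in the simulated one, this index being 0 if there is no such restock. The two indices are i.i.d., so this has probability at most $\frac12$. The expected cost is therefore at most
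\[
C_{\OR}(p)+\big(C_{\OR}(p)-L(p)\big)+\tfrac12L(p)=2C_{\OR}(p)-\tfrac12L(p).
\]
The average of the two bounds with weights $\frac13$ and $\frac23$ is $\frac53C_{\OR}(p)$.

Now suppose that $d_j=1$ for all $j$. Let $x_j$ be the probability of a preventive return on edge $j$, and let $\Phi$ be the expected number of failures of the OR policy. Then
\[
\tfrac12C_{\OR}(p)=1+\Phi+\sum_{j=1}^{t-1}(1-v_j+x_jv_j).
\]
Cut the edges with $v_j\le x_j$. Applying \eqref{eq:pack} to each piece, half of the DTD cost is at most $1+\Phi+\sum_{j=1}^{t-1}(1-v_j+\min\{v_j,x_j\})$. It remains to check that
\[
1-v+\min\{v,x\}\le\tfrac43(1-v+xv)\qquad\text{for }v,x\in[0,1].
\]
For $x\ge v$, this follows from $1-v+v^2\ge\frac34$. For $x\le v$, both sides are linear in $x$, and the inequality holds at $x=0$ and at $x=v$.
\end{proof}

\subsection{Tightness}

The last proposition provides an example for each setting.

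\begin{proposition}\label{prop:tight}
The ratio $z_{\DTD}/z_{\OR}$ can be arbitrarily close to:
\begin{enumerate}
\item[(i)] $3/2$ with one vehicle and ECCs;
\item[(ii)] $5/4$ with one vehicle, ECCs and Poisson demands;
\item[(iii)] $4/3$ with an unlimited fleet, no ECCs, and customers equidistant from the depot;
\item[(iv)] $2$ with one vehicle and no ECCs.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i) and (ii), place two customers at $-1$ and $1$ on a line, with the depot at 0. The route has length 4, a preventive return is free, and $z_{\DTD}=4+2F(N)$. Let $Q$ be even and tend to infinity. In (i), each demand is $Q/2+1$ with probability $Q/(Q+2)$ and 0 otherwise. Then $\mu(N)=Q$, $z_{\OR}=4$ and $F(N)\to1$. In (ii), each demand is Poisson with mean $Q/2$. Then $z_{\OR}\le4+4F(\{1\})\to4$, and $F(N)\to\frac12$ by the central limit theorem and Proposition~\ref{prop:mono}.

For (iii), let all distances be 1, and give the $n$ customers dyadic demands with $q=\frac12$. By Proposition~\ref{prop:dyadic}, every route with $t$ customers has DTD cost $(t+1)+(t-1)=2t$, so $z_{\DTD}=2n$. A vehicle that follows $(1,\dots,n)$ and restocks after each large demand never fails. Hence $z_{\OR}\le n+1+(n-1)/2$.

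For (iv), take $n<Q$ customers with $d_i=1$, mutual distances 2, and demand $Q-1$. Then $z_{\OR}=2n$ and $z_{\DTD}=4n-2$.
\end{proof}

\section{Conclusion}\label{sec:end}

This paper bounds the cost of the detour-to-depot policy by disaggregating the recourse according to the distance to the depot. With an unlimited fleet and no expected capacity constraints, one route drawn from the distances alone is asymptotically within a factor 2 of perfect information, and re-optimization cannot guarantee more. Under expected capacity constraints, preventive restocking saves at most one third of the optimal cost, and at most one fifth for Poisson demands. Both fractions are tight for a fixed fleet.

Several questions remain open. The lower-order term in Proposition~\ref{prop:main} is small only for tours much longer than $\bar d$, and its optimal order is unknown. We have not determined the exact ratio between the DTD and OR policies for an unlimited fleet, with or without expected capacity constraints. Nor do we know whether the constant $1.336$ for route-based policies can be lowered to $5/4$.

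\begin{thebibliography}{99}

\bibitem[Bertazzi and Secomandi(2020)]{bertazzi}
Bertazzi, L. and Secomandi, N. (2020). Worst-case benefit of restocking for the vehicle routing problem with stochastic demands. \emph{Operations Research}, 68(3):671--675.

\bibitem[Bertsimas(1992)]{bertsimas}
Bertsimas, D. J. (1992). A vehicle routing problem with stochastic demand. \emph{Operations Research}, 40(3):574--585.

\bibitem[Chen(1975)]{chen}
Chen, L. H. Y. (1975). Poisson approximation for dependent trials. \emph{Annals of Probability}, 3(3):534--545.

\bibitem[Dror et~al.(1989)]{dror}
Dror, M., Laporte, G., and Trudeau, P. (1989). Vehicle routing with stochastic demands: Properties and solution frameworks. \emph{Transportation Science}, 23(3):166--176.

\bibitem[Fernandez de la Vega and Lueker(1981)]{fernandez}
Fernandez de la Vega, W. and Lueker, G. S. (1981). Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica}, 1(4):349--355.

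\bibitem[Florio et~al.(2020)]{florio20}
Florio, A. M., Hartl, R. F., and Minner, S. (2020). New exact algorithm and solution properties for the vehicle routing problem with stochastic demands. \emph{Transportation Science}, 54(4). arXiv:1806.08549.

\bibitem[Florio et~al.(2022)]{florio22}
Florio, A. M., Feillet, D., Poggi, M., and Vidal, T. (2022). Vehicle routing with stochastic demands and partial reoptimization. \emph{Transportation Science}, 56(5). arXiv:2201.08866.

\bibitem[Gupta et~al.(2004)]{boosted}
Gupta, A., P\'al, M., Ravi, R., and Sinha, A. (2004). Boosted sampling: Approximation algorithms for stochastic optimization. In \emph{Proceedings of STOC}, pages 417--426.

\bibitem[Gupta et~al.(2012)]{gupta}
Gupta, A., Nagarajan, V., and Ravi, R. (2012). Approximation algorithms for VRP with stochastic demands. \emph{Operations Research}, 60(1):123--127.

\bibitem[Haimovich and Rinnooy Kan(1985)]{haimovich}
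Haimovich, M. and Rinnooy Kan, A. H. G. (1985). Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research}, 10(4):527--542.

\bibitem[Hoogendoorn and Spliet(2025)]{hoogendoorn}
Hoogendoorn, Y. N. and Spliet, R. (2025). An evaluation of common modeling choices for the vehicle routing problem with stochastic demands. \emph{European Journal of Operational Research}, 321(1).

\bibitem[Legault et~al.(2025)]{legault}
Legault, R., Jodiawan, P., C\^ot\'e, J.-F., and Coelho, L. C. (2025). Superadditivity-based valid inequalities and asymptotic bounds for the vehicle routing problem with stochastic demands. arXiv:2508.05877.

\bibitem[Parada et~al.(2022)]{parada}
Parada, L., Legault, R., C\^ot\'e, J.-F., and Gendreau, M. (2022). The disaggregated integer L-shaped method for the stochastic vehicle routing problem. arXiv preprint.

\bibitem[Watson(1929)]{watson}
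Watson, G. N. (1929). Theorems stated by Ramanujan (V): Approximations connected with $e^x$. \emph{Proceedings of the London Mathematical Society}, s2-29:293--308.

\bibitem[Yee and Golden(1980)]{yee}
Yee, J. R. and Golden, B. L. (1980). A note on determining operating strategies for probabilistic vehicle routing. \emph{Naval Research Logistics Quarterly}, 27(1):159--163.

\bibitem[Zhao and Xiao(2026)]{zhao}
Zhao, J. and Xiao, M. (2026). Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802.

\end{thebibliography}

\end{document}
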